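\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\de}{\operatorname{de}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ex}{\rightsquigarrow}
\newcommand{\I}{\mathbb{I}}
\newcommand{\zero}{\boldsymbol{0}}

\title{Averaging bounds over covariates: When is nothing lost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on a causal effect are often derived without covariates, evaluated within covariate strata, and then averaged. Jonzon, Gabriel, Sjölander and Sachs showed that the average need not be sharp even when every conditional bound is, and asked for graphical conditions that settle the matter. We give a necessary and sufficient condition for instrumental variable settings in the class of causal diagrams used to derive symbolic bounds by linear programming. The diagram may contain any number of covariates, instruments, mediators and other measured variables, and the covariates may be continuous. From the missing arrows of the diagram we form a second directed graph. Averaging is sharp exactly when no covariate lies in the strongly connected component of the instrument in that graph. The condition can be checked in polynomial time, without deriving any bounds. When it fails, the sharp bound can depend discontinuously on the covariate distribution.
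\end{abstract}

\section{Introduction}

When unmeasured confounding prevents the identification of a causal effect, one can still report the range of values that the data and the assumptions allow. For categorical variables this range can often be found by linear programming. \citet{balke1997} did so in the binary instrumental variable (IV) setting, and \citet{sachs2023} extended the method to a large class of directed acyclic graphs (DAGs). Covariates are costly in this approach. The number of unknowns grows exponentially with the number of covariate levels, and a continuous covariate makes it infinite.

The usual remedy is to derive the bounds without the covariates, apply them in each stratum and average. \citet{cai2007} proposed this for trials with noncompliance. \citet{levis2023} proved that the averaged Balke--Pearl bounds are sharp if only the conditional IV assumptions are made, and \citet{ji2023} use a similar separation over strata for a broad class of estimands. These sharpness results concern models that impose no restrictions across strata. A DAG usually does impose them, since each missing arrow out of a covariate says that some mechanism is shared by the strata.

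\citet{jonzon2025} isolated this difficulty by distinguishing \emph{pointwise} sharpness, where each conditional bound is attained by some model, from \emph{uniform} sharpness, where one model attains all of them. They established uniform sharpness in one IV diagram with four binary variables by comparing symbolic expressions, and gave other diagrams in which it fails. They left graphical conditions as an open problem.

In this article we solve the problem for DAGs of the form considered by \citet{sachs2023} that contain an instrument, under the conditions on the covariates stated in Section~\ref{sec:prelim}. We do not restrict attention to the Balke--Pearl bounds. The bounds being averaged are the sharp bounds of whatever DAG remains when the covariates are deleted, and in general no formula for them is known. Theorem~\ref{thm:main} shows that the sharpness of their average is nevertheless decided by reachability in a small graph. The answer is not local. A covariate can be a parent of the exposure, the outcome and every other descendant of the instrument, and averaging over it can still lose information because of an arrow that is missing elsewhere.

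Other recent graphical results address different questions. \citet{bellot2026} characterizes when sharp bounds are given by a linear program, and \citet{sachs2026} derive the observable constraints of such models. Our proof of sufficiency combines two known ideas. A variable that has access to all causes of another can recompute it \citep{henson2014,evans2016}, and distributions can be joined along a common margin \citep{vorobev1962}. Most of the work lies in the proof of necessity. It passes an exclusion argument, of the kind behind the instrumental inequality \citep{pearl1995}, along a chain of variables of arbitrary length.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $G$ be a DAG, read as a nonparametric structural equation model, whose observed variables are divided into a left side $\mathcal{L}$ and a right side $\mathcal{R}$. The binary exposure $X$ and the binary outcome $Y$ are on the right, and $X$ is an ancestor of $Y$. Let $S$ be a vector of other observed variables, from either side, which we call the covariates. Let $W$ be the vector of left variables that are not covariates.

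Arrows within the left side are disregarded whenever we speak of paths or ancestors. For $J\in\mathcal{L}$, let $\ch(J)$ and $\de(J)$ be its children and its descendants on the right. For a set of left variables, $\de$ denotes the union. We write $\pa(V)$ for the observed parents of $V$.

\medskip
\noindent\textbf{Setting Assumptions}
\begin{enumerate}
\item No arrow points from right to left. Each $V\in\mathcal{R}$ satisfies $V=g_V\{\pa(V),U\}$, where the functions $g_V$ are unrestricted and the unmeasured $U$, which includes all error terms on the right, is independent of $\mathcal{L}$. The left side may have any arrows and unmeasured causes of its own.
\item Every observed parent of a covariate on the right is a covariate. The covariates and $U$ take values in standard Borel spaces, and the other observed variables have finitely many levels. Almost surely, $P(W=w\mid S)>0$ for all $w$.
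\item At least one of the following holds:
\begin{enumerate}
\item every covariate on the left is an ancestor of $Y$;
\item every directed path from $W$ to $Y$ passes through $X$.
\end{enumerate}
\end{enumerate}

Assumption 1 covers every DAG that meets Conditions 1--4 of \citet{sachs2023}. Assumption 3(a) holds when the left covariates are causes of the exposure or the outcome. Assumption 3(b) is the usual exclusion restriction for the remaining left variables, and it allows covariates that affect neither.

The estimands are
\[
\theta=\mathbb{E}[Y(X{=}1)-Y(X{=}0)],\qquad \theta_s=\mathbb{E}[Y(X{=}1)-Y(X{=}0)\mid S=s].
\]
We write $P_{\boldsymbol{O}}$ for the observed distribution and $P_{\boldsymbol{O}|s}$ for its conditional distribution given $S=s$. A \emph{model} is a choice of equations and error distributions for $G$ that satisfies the assumptions.

A \emph{response type} $f$ assigns to each $V\in\mathcal{R}\setminus S$ a function of $\pa(V)\setminus S$. At $W=w$ it generates values for $\mathcal{R}\setminus S$, and a value $\Delta_f(w)$ for $Y(X{=}1)-Y(X{=}0)$. Define
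\begin{equation}\label{eq:lp}
L_s=\min_{\mu}\ \sum_w P(w\mid s)\sum_f\mu(f)\Delta_f(w),
\end{equation}
where $\mu$ ranges over the distributions of response types that generate $P(\mathcal{R}\setminus S\mid w,s)$ at every $w$. Let $L_s^{+}$ be the corresponding maximum. These are the sharp bounds for the DAG with $S$ deleted, evaluated at $P_{\boldsymbol{O}|s}$. If that DAG is the binary IV diagram, they are the Balke--Pearl bounds.

The \emph{covariate-averaged} bound is $\bar L=\int L_s\,dP_S(s)$. The \emph{covariate-optimal} bound $L^{co}$ is the infimum of $\theta$ over the models that generate $P_{\boldsymbol{O}}$. Statements about upper bounds follow by exchanging the levels of $Y$.

\section{Definitions}

The first two definitions follow \citet{jonzon2025}.

\begin{definition}
The bounds $\{L_s\}$ are \textbf{pointwise valid} if $L_s\le\theta_s$ for almost every $s$, in every model. They are \textbf{pointwise sharp} if, in addition, $L_s$ is the infimum of $\theta_s$ over the models that generate $P_{\boldsymbol{O}|s}$.
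\end{definition}

\begin{definition}
Pointwise valid bounds are \textbf{uniformly sharp} under $G$ if, for every observed distribution and every $\varepsilon>0$, some model generates that distribution and has $\theta_s<L_s+\varepsilon$ for almost every $s$. The bound $\bar L$ is \textbf{sharp} under $G$ if $\bar L=L^{co}$ at every observed distribution.
\end{definition}

Our criterion is stated in terms of the following graph.

\begin{definition}
The \textbf{exclusion graph} of $G$ has the left variables as vertices. It has an arrow $J\ex J'$ whenever
\[
\de(J)\not\subseteq\ch(J'),
\]
that is, whenever $J$ affects some right variable from whose equation $J'$ is excluded.
\end{definition}

The exclusion graph does not depend on which variables are called covariates, or on their numbers of levels.

\section{General Results}

We first show that pointwise sharpness always holds, so that only uniformity is at issue.

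\begin{proposition}\label{prop:pointwise}
The bounds $\{L_s\}$ are pointwise valid and pointwise sharp under $G$. In particular $\bar L\le L^{co}$.
\end{proposition}

\begin{proof}
The right covariates are functions of $U$ and the left covariates, so $U\indep W\mid S$. Substituting $s$ in the equations makes the response type a function of $U$. Its distribution given $S=s$ is feasible in \eqref{eq:lp} and has objective value $\theta_s$, which proves validity.

For sharpness, keep the left side and the equations of the covariates. Let the remaining variables ignore the covariates and follow a response type drawn, independently of everything else, from a minimizer in \eqref{eq:lp}. This model generates $P_{\boldsymbol{O}|s}$ and has $\theta_s=L_s$.
\end{proof}

\begin{proposition}\label{prop:glue}
Suppose that $\mathcal{L}$ is partitioned into sets $C,K,D$ such that $K$ contains no covariate, $X\in\de(K)$ and $Y\notin\de(D)$. Suppose also that the exclusion graph has no arrow from $K\cup D$ to $C$ and none from $D$ to $K$. Let $T$ be the covariates outside $D$, and let $t$ denote the corresponding part of $s$. Then, for every observed distribution and every measurable $\lambda$ with values in $[0,1]$, some model generates that distribution and has
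\[
\theta_s=\{1-\lambda(t)\}L_s+\lambda(t)L_s^{+}\qquad\text{for almost every }s.
\]
In particular, $\{L_s\}$ is uniformly sharp under $G$.
\end{proposition}

\begin{proof}
Let $R_3=\de(D)$, $R_2=\de(K)\setminus R_3$ and $R_1=\mathcal{R}\setminus(R_2\cup R_3)$. Then $R_1$ is a function of $(C,U)$, and $R_2$ is a function of $(C,K,U)$. By hypothesis, each variable in $R_2\cup R_3$ is a child of every member of $C$, and each variable in $R_3$ is a child of every member of $K$. Both $X$ and $Y$ lie in $R_2$. No covariate descends from $K$, so the right covariates lie in $R_1$.

Start from any model that generates the observed distribution. In it, $U\indep\mathcal{L}\mid T$. Consider response types for $(R_1\cup R_2)\setminus S$ only, and let $\mu_t^0$ be their distribution given $T=t$. Let $\mathcal{Q}_t$ be the polytope of distributions that generate, at every $w$, the same distribution of $(R_1\cup R_2)\setminus S$ as $\mu^0_t$. The margin of any feasible point of \eqref{eq:lp} lies in $\mathcal{Q}_t$, and the objective depends only on this margin.

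The objective also depends on $s$ only through $t$. Under Assumption 3(a) this is because $T=S$. Under Assumption 3(b) it is because $\Delta_f(w)$ does not depend on $w$. Let $\mu_t$ minimize the objective over $\mathcal{Q}_t$, so that its value is at most $L_s$. Taking the first optimal basic solution in a fixed list makes $\mu_t$ measurable in $t$.

We now build a new model, adding independent uniform variables $E_1,E_2$ to $U$. The left side and the equations of $R_1$ are kept.

Every variable in $R_2$ can compute $R_1$ and $T$ from $(C,U)$. Using $E_1$, they all draw the same type $f$ from $\mu_T$, conditioned on $f$ generating the computed value of $R_1\setminus S$ at the current value of $C$. They then follow $f$. Given $(\mathcal{L},T)$, the computed value has exactly the distribution generated by $\mu_T$, since $\mu_T\in\mathcal{Q}_T$. The conditioning event therefore has positive probability almost surely, and $f$ has distribution $\mu_T$ given $(\mathcal{L},T)$. It follows that the distribution of $(\mathcal{L},R_1,R_2)$ is unchanged.

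Every variable in $R_3$ can compute $(C,K,R_1,R_2)$. Using $E_2$, they all draw the same $U'$ from the original conditional distribution of $U$ given these values, and follow their original equations with $U'$ in place of $U$. In the original model $U\indep D\mid(C,K,R_1,R_2)$, so the whole observed distribution is unchanged.

An intervention on $X$ alters neither $R_1$ nor $f$. Hence $\theta_s$ is the objective value at $\mu_t$. This is at most $L_s$, and so equals $L_s$ by Proposition~\ref{prop:pointwise}. A maximizer gives $L_s^{+}$ in the same way, and the mixture of the two with weight $\lambda(t)$ gives the stated value.
\end{proof}

\section{IV setting}

\subsection{Preliminaries and Notation}

Let $F$ consist of $Y$ and the mediators, that is, of all variables other than $X$ on directed paths from $X$ to $Y$. We call $Z\in\mathcal{L}$ an \emph{instrument} if there is a directed path from $Z$ to $X$ on which no variable before $X$, including $Z$, is a parent of a variable in $F$. A left parent of $X$ with no arrow into $F$ is the standard example. An instrument may itself be a covariate.

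Given an instrument $Z$, let $K$ be its strongly connected component in the exclusion graph. Thus $K$ consists of the left variables that can both be reached from $Z$ and reach $Z$. Since $Y\notin\ch(Z)$, every left ancestor $J$ of $Y$ has $J\ex Z$. In particular, all instruments give the same set $K$.

\subsection{Results}

\begin{theorem}\label{thm:main}
Let $G$ satisfy Assumptions 1--3 and contain an instrument. Suppose that every observed variable other than $X$ and $Y$ has at least three levels. Then the following are equivalent.
\begin{enumerate}
\item[(i)] The covariate-averaged bound $\bar L$ is sharp under $G$.
\item[(ii)] The conditional bounds $\{L_s\}$ are uniformly sharp under $G$.
\item[(iii)] No covariate belongs to $K$.
\end{enumerate}
Condition (iii) implies (i) and (ii) whatever the numbers of levels.
\end{theorem}

\begin{proof}
Assume (iii). Let $C$ be the left variables that cannot be reached from $Z$ in the exclusion graph, and let $D$ be those that cannot reach $Z$. A member of $C$ is a parent of every descendant of $Z$, hence of $Y$, and so it reaches $Z$. Thus $C,K,D$ partition $\mathcal{L}$. By their definitions there is no arrow from $K\cup D$ to $C$ or from $D$ to $K$. Also $X\in\de(Z)$, and no member of $D$ is an ancestor of $Y$. Proposition~\ref{prop:glue} gives (ii), and integrating over $s$ gives (i).

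The proof that (i) implies (iii) is in the Supplementary Materials.
\end{proof}

Finding $K$ requires only the descendant sets of the left variables and two graph searches. Since $K$ does not depend on the choice of covariates, the theorem also says how to make that choice.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let all observed variables be categorical, and let $A$ be a set of left ancestors of $Y$. Among the subsets of $A$ over which averaging is sharp there is a unique largest one, namely $A\setminus K$.
\end{corollary}

\noindent Indeed, Assumption 3(a) holds for every $S\subseteq A$. One may therefore average over $A\setminus K$, whereas each member of $A\cap K$ must be kept in the linear program.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, with Assumption 3(a), suppose that $\bar L$ is sharp. Then, at every observed distribution, the identified set for the function $s\mapsto\theta_s$ consists of all measurable functions between $L_s$ and $L_s^{+}$, up to null sets.
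\end{corollary}

\noindent This follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:glue} with $T=S$. Sharpness of the single bound $\bar L$ thus implies that the worst-case difference in value between any two treatment rules based on $S$ can be computed stratum by stratum.

\begin{corollary}\label{cor:jump}
In the setting of Theorem~\ref{thm:main}, $\bar L$ fails to be sharp if and only if there are observed distributions $P_\varepsilon$, with the same conditional distributions given $S$, such that $P_\varepsilon\to P_0$ in total variation as $\varepsilon\to0$ but $L^{co}(P_\varepsilon)\not\to L^{co}(P_0)$.
\end{corollary}

\noindent If $\bar L$ is sharp, then $L^{co}$ is the integral of a fixed bounded function along such a family, and so it converges. Otherwise Lemma~\ref{lem:reduce} below supplies the family. Samples of a given size from $P_\varepsilon$ and $P_0$ become indistinguishable as $\varepsilon\to0$. Hence, when averaging is not sharp, no estimator of the sharp bound is consistent uniformly over covariate distributions.

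Without mediators, the case with no instrument is simple. Every path from the left side to $X$ then meets another parent of $Y$, so the natural value of $X$ is a function of $U$ and the other parents of $Y$. Whenever $X$ differs from its natural value, redefine $Y$ as $1-X$. This leaves the observed distribution unchanged and attains the no-assumption lower bound in every stratum at once, so averaging is sharp.

\subsection{Examples}

\subsubsection{Variations on the IV diagram}

Each row of Table~\ref{tab:examples} adds to the diagram $Z\to X\to Y$. The variables $A$ and $S$ are on the left unless stated otherwise, and $M,N,N'$ are on the right. Only $S$ is averaged over.

\begin{table}[ht]
\centering
\begin{tabular}{rlll}
\hline
 & Additions & Cycle through $Z$ and $S$ & $\bar L$ sharp\\
\hline
1 & $S$ has no child on the right & none & yes\\
2 & $S\to X$ & $Z\ex S\ex Z$ & no\\
3 & $S$ on the right; $S\to X,Y$ & none & yes\\
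4 & $S\to X,Y$ & none & yes\\
5 & $S\to Y$ & $Z\ex S\ex Z$ & no\\
6 & $S\to X,Y$; $X\to M\to Y$ & $Z\ex S\ex Z$ & no\\
7 & $S\to N$ & $Z\ex S\ex Z$ & no\\
8 & $S\to N$; $Z\to N$ & none & yes\\
9 & $S\to X,Y,N$; $Z\to N$; $A\to X,Y$ & none & yes\\
10 & as in row 9, and $A\to N'$ & $Z\ex A\ex S\ex Z$ & no\\
\hline
\end{tabular}
\caption{Applications of Theorem~\ref{thm:main}.}\label{tab:examples}
\end{table}

Rows 1, 2 and 3 are respectively the simulation settings (a)--(b), (c)--(d) and (e) of \citet{jonzon2025}. In their setting (f) the covariate is the instrument, so it lies in $K$. In all six settings the criterion agrees with their numerical comparison of the averaged and optimal bounds. Row 3 extends their Proposition 4 to any number of covariates of any kind.

Rows 9 and 10 show that the criterion is not local. In both, $S$ is a parent of every descendant of $Z$. They differ only in $N'$, which has no children and descends from neither $S$ nor $Z$. Measuring $N'$ makes averaging over $S$ lose information.

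\subsubsection{Two levels do not suffice for necessity}

Add to row 4 the arrows $A\to N$ and $N\to X,Y$, with $A$ and $N$ binary. Then $Z\ex A\ex S\ex Z$, but averaging is sharp.

To see this, let $h_n$ denote the response functions of $(X,Y)$ at $N=n$. In a minimizer of \eqref{eq:lp}, pair equal masses of types with $N\equiv0$ and types with $N\equiv1$. Replace each pair by one type with $N=A$ and one with $N=1-A$, both taking $h_0$ from the first member and $h_1$ from the second. This changes neither the constraints nor the objective. We may therefore assume that one of the two constant response functions for $N$ has no mass. The distribution of the response function of $N$ is then determined by $P(N\mid A)$, and is the same in all strata. Drawing that function first, and then $(h_0,h_1)$ given it and $s$, attains every $L_s$ in one model.

\section{Conclusions}

We have given a necessary and sufficient graphical condition for pointwise sharp bounds to be uniformly sharp in IV settings of arbitrary size. It divides the left variables into three groups. Those that cannot be reached from the instrument in the exclusion graph can be averaged over. Those that cannot reach the instrument affect only variables that play no part in the optimization. The remaining ones, those in $K$, carry information across strata that no average of conditional bounds can recover.

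Several cases lie outside the theorem. We have assumed unrestricted confounding on the right side, and several independent confounders would add nonlinear constraints. We have not characterized diagrams with mediators but no instrument, or those in which both parts of Assumption 3 fail. When some of the other variables are binary, the condition remains sufficient but is not always necessary.

\appendix
\section{Supplementary Materials}

We prove that (i) implies (iii) in Theorem~\ref{thm:main}. Suppose that $K$ contains a covariate.

\subsection{Reduction to two populations}

Name three levels of each variable other than $X$ and $Y$ as $0,1,2$. An \emph{input} assigns one of these levels to each left variable, and $\zero$ is the input that assigns $0$ to all. A \emph{population} is a distribution of $U$ together with equations for all right variables, and a \emph{unit} is a value of $U$. Two populations \emph{agree} at an input if they give the right variables the same joint distribution there. Let $Y^*$ be the value of $Y(X{=}1)$ at input $\zero$, and let $m(Q)=Q(Y^*=1)$.

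\begin{lemma}\label{lem:reduce}
Let $J$ be a left covariate and let $0<\delta\le1$. Let $Q$ and $Q'$ be populations that agree at all inputs with $J=0$ and have $X=0$ at $\zero$. Suppose that $m(\tilde Q)\ge m(Q')+\delta$ for every population $\tilde Q$ that agrees with $Q$ at all inputs. Then $\bar L$ is not sharp, and there is a family $P_\varepsilon$ as in Corollary~\ref{cor:jump}.
\end{lemma}

\begin{proof}
Let the equations treat any further levels of left variables as $0$. Take the left variables to be independent, with $P(J=1)=P(J=2)=\varepsilon/2$ and $P(J=0)=1-\varepsilon$. For the other left variables, give positive probability to the three named levels and to all levels of $W$, and let them all equal $0$ with probability at least $1-\delta/6$. Let $P_\varepsilon$ be the resulting observed distribution under $Q$, and let $\theta'$ be the average effect given $J=0$ under $Q'$.

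For $0<\varepsilon<1$, the population of any model generating $P_\varepsilon$ agrees with $Q$ at all inputs. At $\zero$ we have $Y(X{=}0)=Y$, which has the same mean as under $Q'$. The average effect given $J=0$ in that model is therefore at least
\[
\theta'+(1-\delta/6)\delta-2\delta/6\ \ge\ \theta'+\delta/2 .
\]
Proposition~\ref{prop:pointwise} applied to $Q'$ gives $\mathbb{E}[L_S\mid J=0]\le\theta'$. Using validity also in the strata with $J\ne0$, we obtain
\[
L^{co}(P_\varepsilon)-\bar L(P_\varepsilon)\ge(1-\varepsilon)\delta/2 .
\]
Finally, $L^{co}(P_\varepsilon)\ge(1-\varepsilon)(\theta'+\delta/2)-\varepsilon$, whereas $L^{co}(P_0)\le\theta'$ because $Q'$ generates $P_0$.
\end{proof}

It remains to construct $Q$ and $Q'$. Throughout, $\tilde Q$ is any population that agrees with $Q$ at all inputs, and null sets of units are ignored. Let $B$ be the set of observed parents of variables in $F$ that lie outside $F\cup\{X\}$. No member of $B$ descends from $X$. We use three facts.
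\begin{enumerate}
\item[(F1)] At each input, any event concerning the right variables has the same probability under $\tilde Q$ as under $Q$.
\item[(F2)] If the observed parents of a variable have the same values for a unit at two inputs, then so does the variable.
\item[(F3)] If a unit has $X=1$ at input $l$, and $B$ has the same values at $l$ as at $\zero$, then $Y^*$ equals the value of $Y$ at $l$.
\end{enumerate}
The last follows by evaluating the equations of $F$ in topological order.

For an instrument $Z$, let $\Gamma$ be a directed path from $Z$ through $X$ to $Y$ whose first part is as in the definition of an instrument. Thus $\Gamma$ is disjoint from $B$. A path \emph{carries} a value if its first right variable computes the value and each later variable copies its predecessor. Right variables that are not mentioned equal $0$.

\subsection{A covariate in $K$ that is an ancestor of $Y$}

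Let $J$ be such a covariate. If $J$ is an instrument, take $Z=J$, let $\Gamma$ carry $\I\{J=1\}$ in $Q$, and let every variable equal $0$ in $Q'$. Then $m(\tilde Q)=1$ by (F3) and $m(Q')=0$, so Lemma~\ref{lem:reduce} applies. Assume from now on that $J$ is not an instrument.

The plan is as follows. In $Q$, disjoint sets of units are exposed at $Z=1$ and at $Z=2$, so that $Y^*$ is revealed for everyone. In $Q'$ these sets overlap. The data at $J=0$ cannot tell the two apart, but the data at $J\neq0$ rule out overlap, one step at a time along a path in the exclusion graph.

\paragraph{Stages.}
Take a shortest path $Z=J_0\ex J_1\ex\cdots\ex J_n=J$, where $n\ge1$. For $0\le k<n$, let $V_k$ be the first member of $\de(J_k)\setminus\ch(J_{k+1})$ in a topological order. Then
\begin{gather}
\text{every proper ancestor of $V_k$ in $\de(J_k)$ is a child of $J_{k+1}$,}\label{eq:first}\\
\de(J_i)\subseteq\ch(J_j)\quad\text{whenever } j\ge i+2.\label{eq:short}
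\end{gather}
By \eqref{eq:short}, $V_k$ and its ancestors lie outside $\de(J_i)$ for $i<k$.

Let $H=V_0$ if $V_0$ lies on $\Gamma$ before $X$, and let $H=X$ otherwise. The part of $\Gamma$ before $H$ will carry the value of $Z$. We call its members, including $Z$, the \emph{copies} of $Z$. A variable \emph{reads} $J_0$ if it is a child of a copy of $Z$. For $k\geq1$, it reads $J_k$ if it is a child of $J_k$. Note that $H$ reads $J_0$ and no member of $F$ does.

Stage $k$ is \emph{direct} if $V_k$ reads $J_k$, and \emph{indirect} otherwise. For an indirect stage we choose a directed path $\pi_k$ from a variable that reads $J_k$ to a parent of $V_k$. For $k\ge1$ any such path will do. For $k=0$ we have $H=X$, and we choose as follows.
\begin{itemize}
\item If $V_0$ descends from $X$, then $\pi_0$ follows $\Gamma$ from $X$ to the last proper ancestor of $V_0$ on $\Gamma$. It stops there if $V_0$ is on $\Gamma$, and otherwise continues towards $V_0$.
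\item If not, take a directed path from $Z$ to $V_0$, and let $\pi_0$ be the part strictly between the last copy of $Z$ and $V_0$. This part is disjoint from $\Gamma$.
\end{itemize}

Stage $k$ consists of $V_k$, the path $\pi_k$ if there is one, and, when $k=0$, the right variables on $\Gamma$. The stages are disjoint. Stage $k$ has no parent in an earlier stage, and in every population it is unaffected by $J_0,\ldots,J_{k-1}$. In an indirect stage, the parents of $V_k$ within the stage all lie on $\pi_k$.

The \emph{gate} of an indirect stage is the first variable on $\pi_k$. A direct stage has a gate only if $k=0$ and $X$ is a proper ancestor of $V_0$, in which case the gate is $X$. By \eqref{eq:first}, the gate of stage $k$ is a child of $J_{k+1}$.

\paragraph{The population $Q$ at $J=0$.}
Let $U=(\omega_0,\ldots,\omega_{n-1})$ have independent components. Here $\omega_k$ is uniform on $\{1,2\}$ for a direct stage and on $\{1,2,3\}$ for an indirect one. Put $\kappa_0=1$ and
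\[
\kappa_{k+1}=\begin{cases}\kappa_k\,\I\{\omega_k=1\}&\text{if stage $k$ is direct,}\\ 1&\text{if stage $k$ is indirect.}\end{cases}
\]
Table~\ref{tab:rules} assigns to $\omega_k$ a set $\Lambda$ and, for an indirect stage, a pair $(a_0,a_1)$. The population $Q$ uses the first rule.

\begin{table}[ht]
\centering
\begin{tabular}{lc|cc|cc}
\hline
 & & \multicolumn{2}{c|}{First rule} & \multicolumn{2}{c}{Second rule}\\
Stage & $\omega_k$ & $\Lambda$ & $(a_0,a_1)$ & $\Lambda$ & $(a_0,a_1)$\\
\hline
direct & 1 & $\{1\}$ & & $\{1,2\}$ & \\
 & 2 & $\{2\}$ & & $\varnothing$ & \\
\hline
indirect & 1 & $\{2\}$ & $(0,1)$ & $\{2\}$ & $(0,0)$\\
 & 2 & $\{1\}$ & $(1,1)$ & $\{1,2\}$ & $(1,1)$\\
 & 3 & $\{2\}$ & $(1,0)$ & $\varnothing$ & $(1,1)$\\
\hline
\end{tabular}
\caption{Two rules for stage $k$.}\label{tab:rules}
\end{table}

A unit is \emph{called} at stage $k$ if $\kappa_k=1$ and $J_k\in\Lambda$. Let $\sigma_k=1$ if the unit is called or $J_k=0$, and let $\sigma_k=0$ otherwise. In a direct stage, $V_k=\sigma_k$. In an indirect stage, $\pi_k$ carries $\sigma_k$, and $V_k$ equals $a_0$ or $a_1$ according to the value it receives.

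At stage $0$, $H$ is the indicator of being called, and each later variable on $\Gamma$ other than $V_0$ copies its predecessor. If $H$ is $V_0$ or the start of $\pi_0$, this takes precedence over the previous paragraph, from which it differs only at $Z=0$. So far $X=0$ at $Z=0$, and $X=\sigma_0$ at $Z=1,2$.

We make one further change. A unit that is called at stage $k+1$ is \emph{tested} at stage $k$, which means that the value of the gate, if there is one, is replaced. In an indirect stage the gate takes a value $\sigma$ with $a_\sigma=1$, so that $V_k=1$. In a direct stage it takes the value $\I\{Z=2\}$, and $V_k$ is unchanged. The gate can do this because it is a child of $J_{k+1}$. No unit is called at $\zero$, so $X=0$ there.

\paragraph{The population $Q'$.}
The population $Q'$ ignores $J$. It is defined as above, except that a unit uses the second rule at stage $k$ if $\omega_i$ takes its largest value for every $i$ with $k<i<n$.

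To see that $Q$ and $Q'$ agree when $J=0$, make these replacements in the order $k=n-1,\ldots,0$. A unit affected at step $k$ is never called at a later stage. It is therefore not tested at stage $k$, and its later stages do not depend on $\omega_k$. Its earlier stages depend on $\omega_k$ only through whether it is called at stage $k$. Now fix the input and all components of $U$ other than $\omega_k$, which fixes $\kappa_k$. By inspection of Table~\ref{tab:rules}, the two rules give the same joint distribution to the indicator of being called and the variables of stage $k$. Each step therefore preserves the distribution at every input.

Units that use the first rule at stage $0$ have $Y^*=1$ with probability $m_0$, where $m_0=2/3$ if $V_0$ lies on $\Gamma$ after $X$, and $m_0=1$ otherwise. Among units that use the second rule there, those with the largest $\omega_0$ have $X=0$ at every input. We alter their equations without changing any of their values at any input. If $V_0$ lies on $\Gamma$ after $X$, we set $a_1=0$. Otherwise we set $Y\equiv0$. Under the second rule, $Y^*=1$ then has probability $1/3$ in the former case and at most $2/3$ in the latter. The second rule is used with positive probability, independently of $\omega_0$, so
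\begin{equation}\label{eq:cheap}
m(Q')<m_0 .
\end{equation}

\paragraph{The populations that agree with $Q$.}
Let $l_k(e)$ be the input with $J_k=e$ and all other left variables $0$. At $l_k(1)$ and $l_k(2)$, the value of $\sigma_k$ under $Q$ is that of $V_k$ in a direct stage and that of the gate in an indirect stage. We use this to define $\sigma_k$ under $\tilde Q$. Consider the statement
\[
(A_k)\qquad\text{no unit of $\tilde Q$ has $\sigma_k=1$ at both $l_k(1)$ and $l_k(2)$.}
\]
Under $Q$, a unit with $\kappa_k=1$ is called at exactly one of these inputs. Hence $(A_k)$ and (F1) imply that the units of $\tilde Q$ with $\sigma_k=1$ at one of them have probability $Q(\kappa_k=1)$.

\begin{lemma}\label{lem:base}
If $(A_0)$ holds, then $m(\tilde Q)=m_0$.
\end{lemma}

\begin{proof}
Since $\kappa_0=1$, each unit has $X=\sigma_0=1$ at exactly one of $l_0(1),l_0(2)$. We check that $B$ has the same values there as at $\zero$. The variable $Z$ is not in $B$, and later stages are unaffected by $Z$. A member of $B$ in stage $0$ is off $\Gamma$ and does not descend from $X$. If it lies on $\pi_0$, or is $V_0$ in a direct stage, it equals $1$ at both inputs. If it is $V_0$ in an indirect stage, (F2) applies. By (F3) and (F1),
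\[
m(\tilde Q)=\sum_{e=1,2}Q\{X=Y=1\text{ at }l_0(e)\}=m_0 .\qedhere
\]
\end{proof}

For a unit of $\tilde Q$, let $\varphi_k$ be the equation of $V_k$ in which every parent other than $J_k$ and the variables of stage $k$ is fixed at its value at $\zero$. This function gives the value of $V_k$ at each $l_k(e)$. We say that the unit \emph{passes} at stage $k$ in the following cases.
\begin{itemize}
\item The stage is indirect, and $\varphi_k=1$ for at least one of the values $0,1$ carried by $\pi_k$.
\item The stage is direct, $\varphi_k=1$ when $J_k=1$ and the gate is $0$, and $\varphi_k=0$ when $J_k=2$ and the gate is $1$.
\end{itemize}
In the second case, variables that copy $Z$ or the gate are given the copied value. If there is no gate, the conditions on it are dropped.

\begin{lemma}\label{lem:pass}
If the units that pass at stage $k$ have probability at least $Q(\kappa_{k+1}=1)$, then $(A_k)$ holds.
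\end{lemma}

\begin{proof}
Let the stage be direct. At $l_k(1)$ and $l_k(2)$, both $V_k$ and any gate equal $\sigma_k$. A unit that passes must therefore have $\sigma_k=1$ at $l_k(1)$ and $\sigma_k=0$ at $l_k(2)$. The event that $\sigma_k=1$ at $l_k(1)$ has probability exactly $Q(\kappa_{k+1}=1)$, so it contains only such units.

Let the stage be indirect, so that every unit passes. The units with $(\sigma_k,V_k)=(0,0)$ at $l_k(1)$ have probability $1/3$. They have $\varphi_k(0)=0$ and hence $\varphi_k(1)=1$, so at $l_k(2)$ they show $(0,0)$ or $(1,1)$. By Table~\ref{tab:rules}, these two outcomes have total probability $1/3$ at $l_k(2)$, so no other unit shows either. A unit with $\sigma_k=1$ at $l_k(1)$ is one of the other units. It has $V_k=1$ there by (F1), so $\varphi_k(1)=1$. If it also had $\sigma_k=1$ at $l_k(2)$, it would show $(1,1)$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:step}
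For $0\le k<n-1$, $(A_{k+1})$ implies $(A_k)$.
\end{lemma}

\begin{proof}
Take a unit with $\sigma_{k+1}=1$ at $l_{k+1}(e)$, where $e\in\{1,2\}$. Stage $k+1$ then has the same values as at $\zero$, by (F1) and, for $V_{k+1}$ in an indirect stage, by (F2). The later stages also have the same values. All this remains true if $J_k$ is changed to $1$ or $2$. Since $V_k$ is not a child of $J_{k+1}$, its value at these two new inputs is given by $\varphi_k$.

Under $Q$, a unit with $\sigma_{k+1}=1$ at these inputs is tested at stage $k$ and has $\kappa_{k+1}=1$. If stage $k$ is indirect, it shows $V_k=1$. If stage $k$ is direct, it shows $V_k=\I\{J_k=1\}$, with any gate equal to $\I\{J_k=2\}$. By (F1) our unit shows the same, so it passes. By $(A_{k+1})$ such units have probability $Q(\kappa_{k+1}=1)$, and Lemma~\ref{lem:pass} applies.
\end{proof}

\paragraph{The population $Q$ at $J\neq0$.}
By \eqref{eq:cheap} and Lemmas~\ref{lem:reduce}, \ref{lem:base} and \ref{lem:step}, it suffices to define $Q$ at $J=1,2$ so that $(A_{n-1})$ holds for every $\tilde Q$. Write $V=V_{n-1}$. In Cases 1 and 2, equations that are not mentioned are the same as at $J=0$.

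\medskip
\noindent\emph{Case 1: stage $n-1$ is indirect.} When $J\ne0$, test every unit at this stage. Since $V$ is not a child of $J$, every unit of $\tilde Q$ passes, and Lemma~\ref{lem:pass} gives $(A_{n-1})$.

\medskip
\noindent\emph{Case 2: stage $n-1$ is direct, and some child $N$ of $J$ does not read $J_{n-1}$.} If $n\ge2$, then $V_{n-2}$ is such a child by \eqref{eq:short}, and we take it as $N$. Put $b=1$ if $N$ is on $\Gamma$, and $b=0$ otherwise. When $J\neq0$, make three changes. Set all earlier stages to $0$, which \eqref{eq:short} allows. Set the gate of stage $n-1$, if any, to $1$. Finally, override the equation of $N$ by
\[
N=b\ \text{ if }\omega_{n-1}=J,\qquad N=1-b\ \text{ otherwise.}
\]

Suppose first that $N$ is not an ancestor of $V$. Let a unit of $\tilde Q$ have $V=1$ at both $l_{n-1}(1)$ and $l_{n-1}(2)$. Changing $J$ to $1$ leaves the parents of $V$ unchanged, so $V=1$ at both new inputs. The parents of $N$ then have the same values at these two inputs. Indeed, $N$ does not read $J_{n-1}$, its parents in stage $n-1$ equal $1$, and its other right parents equal $0$. However, under $Q$ the event $V=1$ at $J_{n-1}=e$ implies $\omega_{n-1}=e$. By (F1), $N=b$ at the first input and $N=1-b$ at the second, contradicting (F2).

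Suppose next that $N$ is an ancestor of $V$, so that $n=1$. Any parent of $N$ in stage $0$ is then the gate or copies it, and equals $1$ when $J\neq0$. By (F2), for $J=i\in\{1,2\}$ the set $\Omega_i$ of units with $N=b$ is the same at $Z=1$ as at $Z=2$. It has probability $1/2$. For a unit in $\Omega_i$ at $J=i$ and $Z=e$, the parents of $V$ have the values that they take at $l_0(e)$ when $\sigma_0=1$. By (F1), $\varphi_0$ equals $\I\{e=i\}$ at those values. Thus $\Omega_1$ and $\Omega_2$ are disjoint, and together they contain all units. A unit in $\Omega_i$ can have $\sigma_0=1$ at $l_0(e)$ only if $e=i$, which proves $(A_0)$.

\medskip
\noindent\emph{Case 3: $n=1$, and every child of $J$ reads $Z$.} This is the only case left, and here we use simpler populations. The covariate $J$ has no child in $F$. Follow a directed path from $J$ to $Y$ until it first meets $B$ or the part of $\Gamma$ up to $X$. It must do so before entering $F$. If it met $\Gamma$ first, $J$ would be an instrument. We therefore obtain a path $\Pi$, disjoint from $\Gamma$, that ends at some $N\in B$. Choose the part of $\Gamma$ after $X$ to pass through a child $M\in F$ of $N$.

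In $Q$, the part of $\Gamma$ before $X$ carries $Z$, the rest carries $\I\{Z=1\}$, and $\Pi$ carries $\I\{Z=1,J=0\}$. The last is possible because the first right variable on $\Pi$ reads $Z$. Let $Q'$ be the same, except that $M$ is the product of its predecessor on $\Gamma$ and $N$. The two populations agree when $J=0$, since then $N=X$. Also $m(Q')=0$, since $N=0$ at $\zero$. At the input with $Z=J=1$ and zeros elsewhere, $X=Y=1$ and $B$ is as at $\zero$. Hence $m(\tilde Q)=1$ by (F3), and Lemma~\ref{lem:reduce} applies.

\subsection{No covariate in $K$ is an ancestor of $Y$}

Let $J\in K$ be a covariate. Assumption 3(a) fails, so 3(b) holds. Take a shortest path
\[
J=J_n\ex J_{n-1}\ex\cdots\ex J_0
\]
from $J$ to the set of left ancestors of $Y$, where $n\geq 1$. Then $J_0\in K$, so $J_0$ is not a covariate. By Assumption 3(b) it is an instrument, and we let $\Gamma$ start at $J_0$.

Stage $0$ now consists of the right variables on $\Gamma$. For $1\le k\le n$, choose $V_k\in\de(J_k)\setminus\ch(J_{k-1})$. Let stage $k$ be the right variables on a shortest directed path from $J_k$ to $V_k$. For $j>k\geq1$, minimality gives $\de(J_j)\subseteq\ch(J_{k-1})$, so $V_k\notin\de(J_j)$. Also $Y\notin\de(J_j)$ for $j\ge1$. Hence the stages are disjoint, and stage $k$ is unaffected by later stages and by $J_{k+1},\ldots,J_n$. No stage meets $B$.

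\paragraph{The population $Q$.}
Let $\omega_0,\ldots,\omega_{n-1}$ be independent and uniform on $\{1,2\}$. Put $\sigma_k=\I\{J_k=\omega_k\}$ for $k<n$, and $\sigma_n=\I\{J=1\}$. Stage $k$ carries $\sigma_k$, except that $V_k=\sigma_k\omega_{k-1}$ for $k\ge1$. Under $\tilde Q$, let $\sigma_k$ indicate that stage $k$ is nonzero.

We show by downward induction on $k$ that, for any values of $J_0,\ldots,J_{k-1}$ in $\{1,2\}$, every unit of $\tilde Q$ has $\sigma_k=1$ at some $J_k\in\{1,2\}$. Other left variables are held at $0$. The case $k=n$ is immediate.

Assume the claim for $k+1$. The events $\sigma_k=1$ at $J_k=1$ and at $J_k=2$ each have probability $1/2$, so it suffices to show that they are disjoint. Suppose that a unit is in both. Then stages $0,\ldots,k$ have the same values at $J_k=1$ as at $J_k=2$. For $V_k$, this holds because under $Q$ the value of $\omega_{k-1}$ is determined by $(J_{k-1},\sigma_{k-1})$. By (F1), this unit has $V_{k+1}\in\{0,1\}$ when $J_k=1$ and $V_{k+1}\in\{0,2\}$ when $J_k=2$. By the induction hypothesis, the nonzero value occurs in each case for some $J_{k+1}$.

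Recall that $V_{k+1}$ is not a child of $J_k$. If it is a child of $J_{k+1}$, it is the only variable in its stage. By (F2) it then keeps the value $1$ when $J_k$ changes from $1$ to $2$, which is impossible. If it is not a child of $J_{k+1}$, its parents have the same values at the input where it equals $1$ as at the input where it equals $2$. This contradicts (F2) and completes the induction.

For $k=0$, every unit has $X=Y=1$ at $J_0=1$ or at $J_0=2$. Thus $m(\tilde Q)=1$ by (F3).

\paragraph{The population $Q'$.}
Set $\sigma_n=0$. For $k=n-1,\ldots,0$ in turn, redefine
\[
\sigma_k=\I\{J_k\neq0,\ \omega_k=1\}
\]
for the units with $\omega_i=2$ for all $k<i<n$. These units have all later stages equal to $0$, so $\omega_k$ enters their values only through $\sigma_k$. At every input, the distribution of $\sigma_k$ given the other components of $U$ is unchanged. Therefore $Q'$ agrees with $Q$ whenever $J=0$.

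Units with $\omega_0=\cdots=\omega_{n-1}=2$ now have $X=Y=0$ at every input, and we give them the equation $Y\equiv0$. Then $m(Q')=1-2^{-n}$, and Lemma~\ref{lem:reduce} applies with $\delta=2^{-n}$. This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
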